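# Combinatorial Gaussian Process Bandits with Outcome-Dependent Triggering

Claude

*Autonomous unpublished manuscript*

## Abstract

In combinatorial bandits with probabilistically triggered arms, the set of observed arms may depend on the outcomes. The standard regret analyses nevertheless treat every observed outcome as an unbiased sample. This fails when the learner sees only winning bids, purchased items, or the edges of a realized shortest path. We study the Gaussian process (GP) version of the problem without this premise. We require only that the probability of each observation be log-concave in the hidden outcomes, which also allows binary, censored and choice feedback.

For every such mechanism and every bounded reward determined by the feedback, Thompson sampling has Bayesian regret $O(\sqrt{T\gamma\log(|\mathcal I|T)})$ plus an additive term. Here $\mathcal I$ is the set of super arms and $\gamma$ is the ordinary information gain of the base arms. No monotonicity, Lipschitz or identifiability condition is needed. The additive term can be bounded without reference to the minimum triggering probability $p^*$.

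Under the customary monotonicity and Lipschitz conditions, we show that selection costs nothing: the usual GP confidence widths remain valid around a corrected center. Finally, we show that the uncorrected algorithm can have linear regret, and that without log-concavity every algorithm can have linear regret for superpolynomially many rounds.

## 1 INTRODUCTION

A multi-armed bandit learner estimates the quality of its options from the outcomes of its own decisions. The two classical approaches are posterior sampling (Thompson, 1933) and upper confidence bounds (UCB) (Auer et al., 2002). In a combinatorial bandit, one decision, called a super arm, involves several base arms (Chen et al., 2013). With probabilistically triggered arms (CMAB-PTA), the base arms that are observed form a random set (Chen et al., 2016). Regret bounds then depend on $1/p^*$, unless the reward satisfies a triggering probability modulated (TPM) Lipschitz condition (Wang and Chen, 2017).

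Demirel and Tekin (2021) placed a GP prior on the expected outcomes so that base arms can share information. Their algorithm, ComGP-UCB, comes with two bounds. The first depends on the number $m$ of base arms and on $1/p^*$. The second depends on a pseudo-information gain, whose growth they left open. Later work treats linearly parameterized arms with triggering (Liu et al., 2023) and GP arms without triggering (Nika et al., 2021, Sandberg et al., 2025).

The model of Demirel and Tekin lets the triggered set depend on the entire outcome vector. Their posterior update, like the estimators in the other works above, is justified only if being observed does not bias an outcome. The opposite situation, known as self-selection (Heckman, 1979), is common. A seller learns valuations only for the items that were bought, and often learns only which items these were. Revenue is then not monotone in the expected valuations, and those may not even be identifiable. We ask when the information gain still controls the regret in such problems.

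Two lines of work are close to this question. The first is offline estimation. Fotakis et al. (2021) observed that convex coarsening of Gaussian data gives a concave log-likelihood, and Kalavasis et al. (2026) characterized when the mean is identifiable. Cherapanamjeri et al. (2023) and Bhattacharyya et al. (2025) use strong concavity of the log-likelihood for particular selection rules. Their estimation rates depend on how much the mechanism reveals.

The second line treats particular bandit models. For logistic and multinomial logit feedback, self-concordance moves curvature constants into an additive term (Faury et al., 2020, Perivier and Goyal, 2022). For feedback on the winning arm, Y. Chen et al. (2025) obtain $\tilde O(T^{3/4})$ regret with independent nonparametric arms, and Cesa-Bianchi and Papini (2026) study the adversarial case. We know of no earlier regret bound that holds uniformly over convex selection mechanisms.

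**Table 1: Comparison with Related Work.** $K$ bounds the number of base arms involved in a round, and $d$ is the feature dimension.

| Result | Feedback | Reward | Regret |
|---|---|---|---|
| Wang and Chen (2017) | unbiased | monotone, TPM | $\tilde O(\sqrt{mKT})$ |
| Demirel and Tekin (2021) | unbiased (implicitly) | monotone, TPM | $\tilde O(\sqrt{mT\gamma^{PTA}_{T,\mu}})$ |
| Liu et al. (2023) | unbiased | monotone, TPM | $\tilde O(d\sqrt{KT})$ |
| Theorem 1 | log-concave | bounded, observed | $O(\sqrt{T\gamma\log(\lvert\mathcal I\rvert T)})$ + additive term |
| Theorem 2 | log-concave | monotone, TPM | $\tilde O(\sqrt{KT\gamma}+K\gamma)$ |
| Theorem 3 | arbitrary | all of the above | $\ge T/2$ for $T\le e^{cm^{1/3}}$ |

Our main result, Theorem 1, rests on two facts about log-concave feedback. First, every bounded reward is linear in the expected outcomes up to an error of one Kullback–Leibler (KL) divergence (Lemma 2). Second, the curvature of the log-likelihood obeys a Harnack inequality whose constants depend on neither the dimension nor the mechanism (Lemma 3). Together they let us charge the nonlinearity of the reward to information that the learner acquires.

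Section 2 gives the model and Section 3 the algorithms. Section 4 states the results and proves the upper bounds. Section 5 constructs the hard instances, and Section 6 concludes.

## 2 PROBLEM FORMULATION

There are $m$ base arms with contexts $x_1,\dots,x_m$, a finite set $\mathcal I$ of super arms, and a horizon $T\ge3$. In round $t$ the learner plays $S(t)\in\mathcal I$ and receives feedback $O(t)$. The history after round $t$ is $\mathcal F_t$.

We write $\|\cdot\|$ for the Euclidean norm, $\Pi_A$ for the projection onto the coordinates in $A$, and $\phi_\tau$ for the density of $N(0,\tau^2I)$. The letter $C$ denotes absolute constants.

### 2.1 Base Arm Outcomes

The vector of expected outcomes is $\mu\sim N(0,\Sigma)$, where $\Sigma_{ij}=k(x_i,x_j)$ and $\Sigma_{ii}\le1$. The matrix $\Sigma$ may be singular, so we write $\mu=\Sigma^{1/2}\xi$ with $\xi\sim N(0,I)$. Given $\mu$, the outcome vectors $Y(t)\sim N(\mu,\sigma^2I)$ are independent. The learner knows $\Sigma$ and $\sigma$.

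### 2.2 Triggering Process

Playing $S$ produces a triggered set $S'\subseteq[m]$ and a signal $Z$ from a finite set. The signal can record clicks, choices or the reward. The pair is drawn according to a known mechanism
$$g_S(A,z\mid y)=\mathbb P(S'=A,\ Z=z\mid Y=y).$$
Let $\tilde S$ consist of the arms that $S$ can trigger and the arms on whose outcomes $g_S$ depends. Define
$$K=\max_S|\tilde S|,\qquad p_i^S(\mu)=\mathbb P_\mu(i\in S'),\qquad p^*(\mu)=\min_S\min_{i\in\tilde S}p_i^S(\mu).$$
We allow $p^*(\mu)=0$.

**Assumption 1.** *(Log-concave feedback) For all $S$, $A$, $z$ and $y_A$, the function $g_S(A,z\mid y)$ is log-concave in the hidden outcomes $y_{\tilde S\setminus A}$.*

A deterministic mechanism satisfies this when the hidden outcomes consistent with each observation form a convex set. The following mechanisms are covered.

- **Sequential triggering.** Arms are triggered on the basis of outcomes already revealed. Then $g_S$ is constant in the hidden outcomes.
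- **Binary feedback.** The signal lists the bits $\mathbb I\{Y_i>0\}$ met along a cascade, or along the edges tried by an influence diffusion.
- **Selection by optimization.** The triggered set maximizes $\sum_{i\in A}Y_i+c_S(A)$ over an arbitrary family of sets, with arbitrary offsets $c_S$. Examples are auctions, bundle purchases and routing.
- **Choice feedback.** Only the identity of that maximizer is revealed, as in multinomial probit assortment problems.
- **Linear thresholding.** Arm $i$ is triggered when $Y$ lies in a given half-space (Bhattacharyya et al., 2025).

### 2.3 Reward

The expected reward $r(S,\mu)$ is a known function. An exact oracle returns $OPT(\nu)\in\arg\max_S r(S,\nu)$, with ties broken in a fixed order. With $S^*=OPT(\mu)$, the regret is
$$Reg(T)=\sum_{t=1}^T\big(r(S^*,\mu)-r(S(t),\mu)\big).$$
Our main theorem uses only the following condition on the reward.

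**Assumption 2.** *(Bounded observed reward) $r(S,\mu)=\mathbb E_\mu[R_S(O)]$ for a measurable function $R_S$ of the feedback with values in $[0,1]$.*

Theorem 2 uses instead the conditions of Demirel and Tekin (2021), required for all $S$, $\mu$ and $\nu$.

**Assumption 3.** *(Monotonicity) $r(S,\mu)$ is non-decreasing in each $\mu_i$.*

**Assumption 4.** *(Lipschitz continuity) $|r(S,\mu)-r(S,\nu)|\le B\sum_{i\in\tilde S}|\mu_i-\nu_i|$.*

**Assumption 5.** *(TPM Lipschitz continuity) $|r(S,\mu)-r(S,\nu)|\le\tilde B\sum_{i\in\tilde S}p_i^S(\mu)|\mu_i-\nu_i|$.*

### 2.4 Observation Model

The feedback is $O=(S',Y_{S'},Z)$, and its law is denoted by $P_\mu^S$. The likelihood of $o=(A,y_A,z)$ is
$$\ell_{S,o}(\mu)=\phi_\sigma(y_A-\mu_A)\int g_S(A,z\mid y_A,u)\,\phi_\sigma(u-\mu_{\tilde S\setminus A})\,du.\tag{1}$$
It is either positive for all $\mu$ or identically zero, and we discard observations of the second kind. The usual GP update keeps only the first factor of (1).

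For weights $w\in[0,\infty)^m$, define
$$\Lambda_w=I+\sigma^{-2}\Sigma^{1/2}\mathrm{diag}(w)\Sigma^{1/2},\qquad\Sigma_w=\Sigma^{1/2}\Lambda_w^{-1}\Sigma^{1/2},\qquad\Gamma(w)=\tfrac12\log\det\Lambda_w.$$
For integer $w$, the matrix $\Sigma_w$ is the GP posterior covariance after $w_i$ unbiased samples of each arm $i$. The information gain of Srinivas et al. (2010) is $\gamma_n=\max\Gamma(w)$, taken over integer $w$ with $\sum_iw_i\le n$. We set $\gamma=\max\{1,\gamma_{KT}\}$.

Let $N_i(t)$ count the rounds before $t$ in which arm $i$ was triggered, and let $\hat\sigma_{t,i}^2=(\Sigma_{N(t)})_{ii}$.

## 3 SELECTION-AWARE ALGORITHMS

Both algorithms use the full likelihood (1). The first takes as input a compact convex set $\Theta$ of prior probability at least $1/2$, for instance a box that contains $\mu$ with probability $1-\delta$.

**Algorithm 1: SelGP-TS.** For $t=1,\dots,T$:

1. Draw $\nu_t$ from the law of $\mu$ given $\mathcal F_{t-1}$ and $\mu\in\Theta$.
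2. Play $S(t)=OPT(\nu_t)$ and observe $O(t)$.

The second has the confidence widths of ordinary GP regression but a different center. Let $\beta=2\log(4mT/\delta)$.

**Algorithm 2: SelGP-UCB.** For $t=1,\dots,T$:

1. Set $\bar\mu_{t,i}=\mathbb E[\mu_i\mid\mathcal F_{t-1}]+\sqrt\beta\,\hat\sigma_{t,i}$ for each $i$.
2. Play $S(t)=OPT(\bar\mu_t)$ and observe $O(t)$.

Each algorithm calls the oracle once per round. The posteriors are log-concave by Lemma 1, so standard samplers apply. Our analysis assumes exact posterior computations.

## 4 REGRET ANALYSIS

### 4.1 Main results

Let $D$ be the largest diameter of $\Theta$ on the arms of a single round, in units of the noise:
$$D=\max_{S\in\mathcal I}\ \max_{a,b\in\Theta}\ \|\Pi_{\tilde S}(a-b)\|/\sigma .$$
Put $p^*=\inf_{\mu\in\Theta}p^*(\mu)$ and
$$L=\log(|\mathcal I|T),\qquad M=D^2+\log T,\qquad\kappa=\min\Big\{\frac1{p^*},\ 4e^{2D^2+4D\sqrt{\log T}}\Big\}.$$

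**Theorem 1.** *Under Assumptions 1 and 2, SelGP-TS satisfies both*
$$\mathbb E[Reg(T)\mid\mu\in\Theta]\le C\sqrt{T\gamma L}+C\kappa ML^2\gamma^{3/2}$$
*and*
$$\mathbb E[Reg(T)\mid\mu\in\Theta]\le CL\sqrt{T\gamma}+C\kappa ML^2\gamma .$$

The mechanism enters the leading terms only through $K$ in $\gamma_{KT}$. The factor $\kappa$ is finite even if no outcome is ever revealed.

**Corollary 1.** *Fix $K$, $\sigma$, $c>0$ and $\mu_{\max}$. Suppose that $\Theta=[-\mu_{\max},\mu_{\max}]^m$ has prior probability at least $1/2$ and that $\log|\mathcal I|=T^{o(1)}$. Then the expected regret in Theorem 1 is $O(\sqrt{T\gamma L})$ if $\gamma\le T^{1/2-c}$, and $O(L\sqrt{T\gamma})$ if $\gamma\le T^{1-c}$. Both bounds are uniform over $m$, the mechanism and the reward.*

This follows because $D\le2\mu_{\max}\sqrt K/\sigma$, so that $\kappa M=T^{o(1)}$. For a GP with bounded sample paths, $\mu_{\max}$ can be chosen independently of $m$.

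The rate $\sqrt{T\gamma L}$ is the one that Srinivas et al. (2010) obtain when a single arm is played and observed directly. For a kernel of rank $d$ with $\log|\mathcal I|=\tilde O(d)$, it is $\tilde O(d\sqrt T)$. This is the order of the lower bound for directly observed linear bandits (Rusmevichientong and Tsitsiklis, 2010).

Next we turn to monotone Lipschitz rewards, which need not be bounded or observed. The pseudo-information gain of Demirel and Tekin is
$$\gamma^{PTA}_{T,\mu}=\frac12\sum_{t=1}^T\sum_{i\in\tilde S(t)}p_i^{S(t)}(\mu)^2\log(1+\sigma^{-2}\hat\sigma_{t,i}^2).$$

**Theorem 2.** *Let $\delta\in(0,1)$ and $\bar\gamma=6\gamma+2\log(2/\delta)$. Under Assumptions 1 and 3, with probability at least $1-\delta$, SelGP-UCB satisfies*
$$Reg(T)\le2\tilde B\sqrt\beta\,\big(\sigma\sqrt{KT\bar\gamma}+K\bar\gamma\big)\quad\text{under Assumption 5},$$
$$Reg(T)\le2B\sqrt\beta\,\Big(\sigma\sqrt{\frac{KT\bar\gamma}{p^*(\mu)}}+\frac{K\bar\gamma}{p^*(\mu)}\Big)\quad\text{under Assumption 4}.$$
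*Moreover, for every algorithm and every mechanism, $\gamma^{PTA}_{T,\mu}\le\frac12\max\{1,K/\sigma^2\}\,\bar\gamma$ with probability at least $1-\delta/2$.*

The last statement supplies the explicit bound that Demirel and Tekin asked for. Our final result shows that the corrected center, log-concavity and the additive term are all needed.

**Theorem 3.** *(a) There is an instance with $m=3$ and $p^*(\mu)\ge1/2$, satisfying Assumptions 1–5, on which ComGP-UCB has linear regret for a set of $\mu$ of positive prior probability. This set does not depend on the algorithm's confidence parameter.*

*(b) For every large $n$ there are two instances with $m=n^3+2n$, $\mathrm{rank}\,\Sigma=n$, $|\mathcal I|=2^n$, $\sigma=1$ and $D^2\le16n$, on which every algorithm has*
$$\mathbb E[Reg(T)\mid\mu\in\Theta]\ge T/2\qquad\text{for all }T\le e^{n/100}.$$
*The first satisfies Assumptions 2–5 with $B=1$, $\tilde B=8m$, and $p^*(\mu)\ge1/(8m)$ for all $\mu$. The second satisfies Assumptions 1 and 2.*

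By (a), the bounds of Demirel and Tekin require a restriction on the triggering process. In (b), the quantities $L$, $M$ and $\gamma$ are polynomial in $n$. The first instance therefore shows that no algorithm achieves the regret bounds of Theorem 1 or 2 if Assumption 1 is dropped. The second shows that $\kappa$ cannot be replaced by $e^{o(D^2)}T^{o(1)}$.

### 4.2 Preliminaries for the Proofs

We write $\|X\|_p=(\mathbb E|X|^p)^{1/p}$ and use three classical facts.

**(P)** Marginals of log-concave functions are log-concave (Prékopa, 1973).

**(BL)** If $X$ has density $e^{-W}$ with $W$ smooth and $\nabla^2W\succ0$, then $\mathrm{Cov}(X)\preceq\mathbb E[(\nabla^2W(X))^{-1}]$. If the density is $e^{-x^\top\Lambda x/2}$ times a log-concave function, with $\Lambda\succ0$, then $\mathrm{Cov}(X)\preceq\Lambda^{-1}$ (Brascamp and Lieb, 1976). Applying the latter to all exponential tilts of $X$ gives
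$$\log\mathbb E\,e^{\langle u,X-\mathbb EX\rangle}\le\tfrac12u^\top\Lambda^{-1}u.\tag{2}$$

**(B)** If $X$ has a log-concave density and $f$ is a seminorm, then $\|f(X)\|_p\le Cp\|f(X)\|_1$ for $p\ge1$. This is Borell's lemma, and it requires no centering (Brazitikos et al., 2014, Theorem 2.4.6).

For a positive semidefinite matrix $Q$ we have $\log(1+\mathrm{tr}\,Q)\le\log\det(I+Q)\le\mathrm{tr}\,Q$. Hence
$$\tfrac12\log(1+V)\le\Gamma(w'+w)-\Gamma(w')\le\tfrac12V,\qquad\text{where }V=\sigma^{-2}\sum_iw_i(\Sigma_{w'})_{ii}.\tag{3}$$

We also use the Hellinger distance, which satisfies $\mathrm{Hel}^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2\le\mathrm{KL}(P\|Q)$. Pinsker's inequality gives $2(\mathbb E_PR-\mathbb E_QR)^2\le\mathrm{KL}(P\|Q)$ for $R\in[0,1]$.

Finally, differentiating (1) shows that the score is $\nabla\log\ell_{S,O}(\mu)=\sigma^{-2}\Pi_{\tilde S}\mathbb E_\mu[Y-\mu\mid O]$, which has mean zero. Under Assumption 2,
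$$\nabla r(S,\mu)=\mathbb E_\mu[R_S(O)\nabla\log\ell_{S,O}(\mu)],\qquad\nabla r(S,\mu)\nabla r(S,\mu)^\top\preceq\sigma^{-2}\Pi_{\tilde S},\tag{4}$$
where the inequality follows from Cauchy–Schwarz.

### 4.3 Supplemental Lemmas

Assumption 1 holds throughout this subsection, and $\psi=-\log\ell_{S,o}$. The first lemma builds on the concavity argument of Fotakis et al. (2021) and Cherapanamjeri et al. (2023).

**Lemma 1.** *For $o=(A,y_A,z)$ we have $\sigma^{-2}\Pi_A\preceq\nabla^2\psi\preceq\sigma^{-2}\Pi_{\tilde S}$. The density of $\xi$ given $\mathcal F_{t-1}$, with or without conditioning on $\mu\in\Theta$, is $\exp(-\xi^\top\Lambda_{N(t)}\xi/2)$ times a log-concave function.*

*Proof.* Let $g$ be bounded, log-concave and not almost everywhere zero. Then
$$0\preceq-\nabla^2\log(g*\phi_\tau)(x)=\tau^{-2}I-\tau^{-4}\mathrm{Cov}(U)\preceq\tau^{-2}I,\tag{5}$$
where $U$ has density proportional to $g(u)\phi_\tau(u-x)$. The first inequality is (P), and the identity follows by differentiation. Applying (5) to the integral in (1) gives the Hessian bounds.

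The posterior is proportional to the prior times the likelihoods of the past rounds. Each likelihood is $\exp(-\mu^\top\Pi_A\mu/2\sigma^2)$ times a log-concave function, and the indicator of $\Theta$ is log-concave. ∎

**Lemma 2.** *(Linearization) Under Assumption 2, for all $a,b\in\mathbb R^m$,*
$$|r(S,b)-r(S,a)-\langle\nabla r(S,a),b-a\rangle|\le\mathrm{KL}(P_a^S\|P_b^S).$$

*Proof.* Let $O\sim P_a^S$, and put $F=\ell_{S,O}(b)/\ell_{S,O}(a)$ and $s=\langle\nabla\log\ell_{S,O}(a),b-a\rangle$. By (4), the expression inside the absolute value equals
$$\mathbb E[R_S(O)(F-1-s)]=\mathbb E[R_S(O)(F-1-\log F)]-\mathbb E[R_S(O)(s-\log F)].$$
We always have $F-1-\log F\ge0$. We also have $s-\log F\ge0$, because the log-likelihood is concave. Since $\mathbb EF=1$ and $\mathbb Es=0$, both variables have mean $\mathrm{KL}(P_a^S\|P_b^S)$. So both expectations on the right lie between $0$ and this divergence. ∎

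**Lemma 3.** *(Harnack inequality) Let $\|\Pi_{\tilde S}(a-b)\|\le\sigma D$, let $\epsilon\in(0,1)$, and put $\kappa_0=\exp(D^2+2D\sqrt{\log(1/\epsilon)})$. Then*
$$\nabla^2\psi(b)\preceq2\kappa_0\nabla^2\psi(a)+2\epsilon\sigma^{-2}\Pi_{\tilde S}.$$

*Proof.* Rescale so that $\sigma=1$. The Hessian is block diagonal, and its block on $A$ is constant. It remains to treat the hidden block $H=-\nabla^2\log(g*\phi_1)$ at two points with $\|x-x'\|\le D$.

Split the Gaussian into two halves: $g*\phi_1=e^{-W}*\phi_{1/\sqrt2}$, where $e^{-W}=g*\phi_{1/\sqrt2}$. By (5), $0\preceq\nabla^2W\preceq2I$. Let $\lambda_x$ be the probability measure with density proportional to $e^{-W(u)-\|u-x\|^2}$, and let $\bar H(x)=\mathbb E_{\lambda_x}\nabla^2W$.

Placing the derivatives of the convolution on $e^{-W}$ gives
$$H(x)=\bar H(x)-\mathrm{Cov}_{\lambda_x}(\nabla W)\preceq\bar H(x).\tag{6}$$
Placing them on the Gaussian and using (BL) gives
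$$H(x)=2I-4\,\mathrm{Cov}_{\lambda_x}(u)\succeq\mathbb E_{\lambda_x}\big[2I-4(\nabla^2W+2I)^{-1}\big]\succeq\tfrac12\bar H(x),\tag{7}$$
where the last step holds since $2-4/(h+2)\ge h/2$ for $h\in[0,2]$. (Bounds of this kind on the Hessian of a marginal are standard; see Ball and Nguyen, 2012.)

We now compare $\bar H$ at the two points. The function $X=\log(d\lambda_{x'}/d\lambda_x)$ is affine with gradient $2(x'-x)$. Under $\lambda_{x'}$, inequality (2) with $\Lambda=2I$ gives $\log\mathbb Ee^{s(X-\mathbb EX)}\le s^2D^2$ for all real $s$. Since $\mathbb Ee^{-X}=1$, taking $s=-1$ shows that $\mathbb EX\le D^2$. Chernoff's bound then gives $\lambda_{x'}(X>\log\kappa_0)\le\epsilon$.

Splitting the integral that defines $\bar H(x')$ according to this event yields $\bar H(x')\preceq\kappa_0\bar H(x)+2\epsilon I$. Combine this with (6) at $x'$ and (7) at $x$. ∎

**Lemma 4.** *Let $S\in\mathcal I$ and $a\in\Theta$, and write $\mathrm{KL}(b)=\mathrm{KL}(P_a^S\|P_b^S)$. There is a positive semidefinite quadratic form $q$ such that, for all $b\in\Theta$,*
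$$\mathrm{KL}(b)\le q(b-a)+D^2/T,\qquad q(b-a)\le\kappa\big(\mathrm{KL}(b)+D^2/T\big).\tag{8}$$
*Also, for all $b\in\Theta$,*
$$\mathrm{KL}(b)\le CM\,\mathrm{Hel}^2(P_a^S,P_b^S)+M/T.\tag{9}$$

*Proof.* Let $h=b-a$, and let $\mathbb E_a$ denote expectation over $O\sim P^S_a$. The score has mean zero, so Taylor's formula gives
$$\mathrm{KL}(b)=\mathbb E_a\int_0^1(1-s)\,h^\top\nabla^2\psi(a+sh)\,h\,ds.$$
If $\kappa=1/p^*$, take $q(h)=\|\Pi_{\tilde S}h\|^2/(2\sigma^2)$. Lemma 1 gives $p^*q(h)\le\mathrm{KL}(b)\le q(h)$, which implies (8).

Otherwise take $\epsilon=1/T$ in Lemma 3, so that $\kappa=4\kappa_0^2$. Let $Q(h)=h^\top\mathbb E_a[\nabla^2\psi(a)]h$. Applying Lemma 3 to the points $a$ and $a+sh$ in both orders gives
$$\mathrm{KL}(b)\le\kappa_0Q(h)+D^2/T,\qquad\tfrac12Q(h)\le2\kappa_0\mathrm{KL}(b)+D^2/T.$$
Hence $q=\kappa_0Q$ satisfies (8).

For (9) we truncate the likelihood ratio, as in Wong and Shen (1995). With $x=\log(\ell_{S,O}(a)/\ell_{S,O}(b))$,
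$$\mathrm{KL}(b)=\mathbb E_a[e^{-x}-1+x],\qquad\mathrm{Hel}^2(P_a^S,P_b^S)=\mathbb E_a[(1-e^{-x/2})^2].$$
The ratio of the two integrands extends continuously to $x=0$, tends to $1$ at $-\infty$, and is asymptotic to $x$ at $+\infty$. Since $M\ge1$, the ratio is at most $CM$ for $x\le M$.

For $x>M$, the first integrand is at most $x\le Me^{x-M}$. The feedback is a randomized function of $Y_{\tilde S}$, so data processing for the $\chi^2$ divergence gives $\mathbb E_ae^x\le e^{D^2}$. This range therefore contributes at most $Me^{D^2-M}=M/T$. ∎

**Lemma 5.** *(i) For any algorithm, the mutual information between $\mu$ and $\mathcal F_T$, conditional on $\mu\in\Theta$, is at most $2\gamma$. (ii) If $\gamma_{KT}\le KT/2$, then $\Gamma(w)\le3\gamma$ for all real $w\ge0$ with $\sum_iw_i\le KT$.*

*Proof.* (i) Run the same algorithm under the unconditioned prior, and add the outcomes $Y_{\tilde S(t)}(t)$ of every round to the history. The posterior of $\xi$ is then Gaussian with precision $\Lambda_w$, where $w_i$ counts the rounds with $i\in\tilde S(t)$. Hence $\mathsf I(\mu;\mathcal F_T)\le\mathbb E\,\Gamma(w)\le\gamma$. The event $\mu\in\Theta$ is determined by $\mu$, so the chain rule gives
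$$\mathsf I(\mu;\mathcal F_T)\ge\mathbb P(\mu\in\Theta)\,\mathsf I(\mu;\mathcal F_T\mid\mu\in\Theta).$$

(ii) Let $n=KT$. Sample an arm of largest posterior variance $n$ times in succession, and let $w'$ be the resulting counts. Let $v=\sigma^{-2}\max_i(\Sigma_{w'})_{ii}$. Variances only decrease, so (3) gives $\frac n2\log(1+v)\le\gamma_n$. Thus $v\le e^{2\gamma_n/n}-1\le4\gamma_n/n$. Using (3) again, $\Gamma(w)\le\Gamma(w+w')\le\gamma_n+nv/2\le3\gamma_n$. ∎

### 4.4 Proof of Theorem 1

All probabilities in this proof are conditional on $\mu\in\Theta$. We may assume $\gamma_{KT}\le KT/2$, since otherwise both bounds follow from $Reg(T)\le T$.

In round $t$, draw an additional independent posterior sample $a_t\in\Theta$, used only in the analysis. Let $\mathbb E_t$ and $\|\cdot\|_p$ be conditional on $(\mathcal F_{t-1},a_t)$. Under this conditioning $S(t)$ is independent of $\mu$, and $S(t)$ and $S^*$ have the same law, denoted by $\pi_t$.

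**Information budgets.** Let $\bar P^S=\mathbb E_tP_\mu^S$. For $U\in\mathcal I$ with $\pi_t(U)>0$, let $\bar P_U^S=\mathbb E_t[P_\mu^S\mid S^*=U]$. Define
$$\iota_t(S)=\mathbb E_t\mathrm{KL}(P_\mu^S\|\bar P^S),\qquad J_t=\sum_{S,U}\pi_t(S)\pi_t(U)\mathrm{KL}(\bar P_U^S\|\bar P^S),$$
$$\Delta_t(S)=\mathbb E_t\mathrm{KL}(P_{a_t}^S\|P_\mu^S)+D^2/T.$$
The first quantity is the information that playing $S$ gives about $\mu$. The second is the information that round $t$ gives about $S^*$. We have
$$\sum_t\mathbb E\,\iota_t(S(t))\le2\gamma,\qquad\sum_t\mathbb EJ_t\le L,\qquad\sum_t\mathbb E\,\Delta_t(S(t))\le CM\gamma.\tag{10}$$
The first two bounds follow from the chain rule, Lemma 5(i), and the bound $\log|\mathcal I|$ on the entropy of $S^*$. For the third, note that
$$\mathrm{Hel}^2(P^S_{a_t},P^S_\mu)\le2\mathrm{KL}(P^S_{a_t}\|\bar P^S)+2\mathrm{KL}(P^S_\mu\|\bar P^S).$$
Given $\mathcal F_{t-1}$, the right side has mean $4\iota_t(S)$. Now apply (9) and the first bound.

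**Linearizing the reward.** Define
$$\rho_S=r(S,\mu)-r(S,a_t)-\langle\nabla r(S,a_t),\mu-a_t\rangle .$$
By Lemma 2 and (8), $|\rho_S|\le q(\mu-a_t)+D^2/T$ for a form $q$ with $\mathbb E_tq(\mu-a_t)\le\kappa\Delta_t(S)$. The square root of $q(\mu-a_t)$ is a seminorm of a translate of $\xi$, whose density is log-concave by Lemma 1. Therefore
$$\|\rho_S\|_1\le\Delta_t(S),\qquad\|\rho_S\|_p\le Cp^2\kappa\,\Delta_t(S)\quad(p\ge1),\tag{11}$$
where the first bound is Lemma 2 and the second is (B) with exponent $2p$.

Let $v_S=\Sigma^{1/2}\nabla r(S,a_t)$ and $\zeta_U=\mathbb E_t[\xi\mid S^*=U]-\mathbb E_t\xi$. Then
$$u(S,U):=\mathbb E_t[r(S,\mu)\mid S^*=U]-\mathbb E_tr(S,\mu)=\langle v_S,\zeta_U\rangle+\bar\rho(S,U),$$
where $\bar\rho(S,U)=\mathbb E_t[\rho_S\mid S^*=U]-\mathbb E_t\rho_S$. The conditional expected regret in round $t$ equals $\sum_S\pi_t(S)u(S,S)$.

The super arms with $\pi_t(S)<e^{-L}$ contribute at most $1/T$ to this sum. Set $\eta=L/(\kappa^2M\gamma)$. Split the remaining super arms into $\mathcal A_t$, where $\Delta_t(S)\le\eta$, and $\mathcal B_t$, where $\Delta_t(S)>\eta$. Then
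$$\mathbb E\,Reg(T)\le1+\mathbb E\sum_t\sum_{S\in\mathcal A_t\cup\mathcal B_t}\pi_t(S)\,\bar\rho(S,S)\tag{12}$$
$$+\ \mathbb E\sum_t\sum_{S\in\mathcal B_t}\pi_t(S)\langle v_S,\zeta_S\rangle\tag{13}$$
$$+\ \mathbb E\sum_t\sum_{S\in\mathcal A_t}\pi_t(S)\langle v_S,\zeta_S\rangle.\tag{14}$$
For $S\in\mathcal A_t\cup\mathcal B_t$ and any function $X$ of $\xi$, Jensen's inequality gives
$$|\mathbb E_t[X\mid S^*=S]|\le\pi_t(S)^{-1/L}\|X\|_L\le e\|X\|_L.\tag{15}$$

**Bounding (12).** By (15) and (11), $\bar\rho(S,S)\le C\kappa L^2\Delta_t(S)$. By (10), the sum in (12) is at most $C\kappa ML^2\gamma$.

**Bounding (13).** For $S\in\mathcal B_t$,
$$\langle v_S,\zeta_S\rangle\le CL\,\|\langle v_S,\xi-\mathbb E_t\xi\rangle\|_1\le CL\big(\sqrt{\iota_t(S)}+2\Delta_t(S)\big).$$
The first step follows from (15) and (B). The second follows from Pinsker's inequality and (11), because
$$\langle v_S,\xi-\mathbb E_t\xi\rangle=\big(r(S,\mu)-\mathbb E_tr(S,\mu)\big)-\big(\rho_S-\mathbb E_t\rho_S\big).$$
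Let $n_{\mathcal B}=\sum_t\mathbb P(S(t)\in\mathcal B_t)$. Markov's inequality and (10) give $n_{\mathcal B}\le\min\{T,CM\gamma/\eta\}$. By Cauchy–Schwarz and (10),
$$(13)\le CL\sqrt{n_{\mathcal B}\gamma}+CLM\gamma\le C\min\big\{L\sqrt{T\gamma},\ \kappa M\sqrt L\,\gamma^{3/2}\big\}+CLM\gamma.$$

**Bounding (14).** We use a regularized form of the information-ratio argument of Russo and Van Roy (2016). Let
$$G=\frac1TI+\sum_{S\in\mathcal A_t}\pi_t(S)v_Sv_S^\top .$$
By Cauchy–Schwarz,
$$\sum_{S\in\mathcal A_t}\pi_t(S)\langle v_S,\zeta_S\rangle\le\Big(\sum_{S\in\mathcal A_t}\pi_t(S)v_S^\top G^{-1}v_S\Big)^{1/2}\Big(\sum_U\pi_t(U)\zeta_U^\top G\zeta_U\Big)^{1/2}.\tag{16}$$
By (4), $TG\preceq\Lambda_w$ for the weights $w_i=T\sum_{S:\,i\in\tilde S}\pi_t(S)$, whose sum is at most $KT$. So the first sum on the right of (16) equals
$$\mathrm{tr}\big(I-(TG)^{-1}\big)\le\log\det(TG)\le2\Gamma(w)\le6\gamma,$$
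where the last step is Lemma 5(ii).

For the second sum, Jensen's inequality, Lemma 1 and (2) give
$$\|\zeta_U\|^2\le\log\mathbb E_t\big[e^{\langle\zeta_U,\xi-\mathbb E_t\xi\rangle}\mid S^*=U\big]\le\tfrac12\|\zeta_U\|^2+\log\frac1{\pi_t(U)}.$$
Hence $\sum_U\pi_t(U)\|\zeta_U\|^2\le2L$. We also have $\langle v_S,\zeta_U\rangle^2\le2u(S,U)^2+2\bar\rho(S,U)^2$. Pinsker's inequality bounds $2u(S,U)^2$ by $\mathrm{KL}(\bar P_U^S\|\bar P^S)$. For $S\in\mathcal A_t$, (11) gives
$$\sum_U\pi_t(U)\bar\rho(S,U)^2\le\|\rho_S\|_2^2\le C\kappa^2\eta\,\Delta_t(S).$$
The second sum on the right of (16) is therefore at most
$$2L/T+J_t+C\kappa^2\eta\,\mathbb E_t\Delta_t(S(t)).$$
Summing (16) over $t$, and using Cauchy–Schwarz and (10),
$$(14)\le\sqrt{6\gamma T}\,\big(3L+C\kappa^2\eta M\gamma\big)^{1/2}\le C\sqrt{T\gamma L}.$$

Add the three bounds. Since $\kappa,M,L,\gamma\ge1$, the two terms of the minimum give the two statements of the theorem. ∎

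### 4.5 Proof of Theorem 2

By Lemma 1 and (2), given $\mathcal F_{t-1}$, each $\mu_i$ is sub-Gaussian about its posterior mean with variance proxy $\hat\sigma_{t,i}^2$. A union bound shows that, with probability at least $1-\delta/2$,
$$0\le\bar\mu_{t,i}-\mu_i\le2\sqrt\beta\,\hat\sigma_{t,i}\qquad\text{for all }i\text{ and }t.\tag{17}$$

Define
$$V_t=\sigma^{-2}\sum_{i\in S'(t)}\hat\sigma_{t,i}^2,\qquad X_t=\min\{V_t,1\},\qquad\bar X_t=\mathbb E[X_t\mid\mu,\mathcal F_{t-1},S(t)].$$
Since $X_t\le\frac32\log(1+V_t)$, (3) gives $\sum_tX_t\le3\gamma$. Since $e^{-x}\le1-x/2$ on $[0,1]$, the process $\exp\sum_{s\le t}(\bar X_s/2-X_s)$ is a supermartingale. By Markov's inequality, with probability at least $1-\delta/2$,
$$\sum_t\bar X_t\le\bar\gamma.\tag{18}$$

This step holds for every algorithm and mechanism. The round-$t$ term of $\gamma^{PTA}_{T,\mu}$ is at most half the conditional mean of $V_t$, and $V_t\le\max\{1,K/\sigma^2\}X_t$. So (18) proves the last claim of the theorem.

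Now assume (17) and (18), and write $p_i=p_i^{S(t)}(\mu)$. Set $c_i=\tilde B$ under Assumption 5 and $c_i=B/p_i$ under Assumption 4. (The second bound is vacuous if $p^*(\mu)=0$.) Then
$$r(S^*,\mu)-r(S(t),\mu)\le r(S(t),\bar\mu_t)-r(S(t),\mu)\le2\sqrt\beta\sum_{i\in\tilde S(t)}p_ic_i\hat\sigma_{t,i},\tag{19}$$
where the first step uses monotonicity and the definition of $OPT$.

We separate the cases $V_t\le1$ and $V_t>1$, as Takemura et al. (2021) do for linear models. Cauchy–Schwarz in the first case and $\hat\sigma_{t,i}\le1$ in the second give
$$\sum_{i\in S'(t)}c_i\hat\sigma_{t,i}\le\sigma\Big(X_t\sum_{i\in S'(t)}c_i^2\Big)^{1/2}+KX_t\max_ic_i.$$
Taking conditional expectations and using Cauchy–Schwarz again,
$$\sum_ip_ic_i\hat\sigma_{t,i}\le\sigma\Big(\bar X_t\sum_ip_ic_i^2\Big)^{1/2}+K\bar X_t\max_ic_i.$$
Under Assumption 5, $\sum_ip_ic_i^2\le K\tilde B^2$. Under Assumption 4, $\sum_ip_ic_i^2\le KB^2/p^*(\mu)$ and $\max_ic_i\le B/p^*(\mu)$. Substitute into (19), sum over $t$, and apply Cauchy–Schwarz with (18). ∎

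**Remark.** Theorem 2 extends to unknown mechanisms, provided $r$ remains a known function of $(S,\mu)$. Suppose that $g_S$ depends on a parameter $\omega$ with a log-concave prior density, independent of $\mu$. Suppose also that $g_S$ is jointly log-concave in $\omega$ and the hidden outcomes. For example, $\omega$ may list all the offsets $c_S(A)$ of Section 2.2. By (P), integrating out $\omega$ preserves the second statement of Lemma 1. The proof then applies with $p_i$ and $\bar X_t$ conditioned on $(\mu,\omega)$. The bounds do not depend on the dimension of $\omega$.

## 5 HARD INSTANCES

This section proves Theorem 3. Throughout, $\sigma=1$, and $\phi$ and $\Phi$ are the standard normal density and distribution function. Super arms are sets of base arms, and their members are always triggered, as in Demirel and Tekin (2021).

### 5.1 Linear Regret of ComGP-UCB

Let $\Sigma=I_3$ and $\mathcal I=\{\{1\},\{3\}\}$. Playing $\{1\}$ pays $\mathbb I\{Y_1>0\}$. Playing $\{3\}$ pays $\mathbb I\{Y_2>0\}$. It triggers arm 2 surely if $Y_2>0$, and with probability $1/2$ otherwise.

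Both rewards are determined by the feedback, and their means are $\Phi(\mu_1)$ and $\Phi(\mu_2)$. Arm 2 is hidden with probability $\frac12\mathbb I\{y_2\le0\}$, which is log-concave. So Assumptions 1–5 hold with $B=\tilde B=1$ and $p^*(\mu)\ge1/2$.

Given $\mu$, the observed values of arm 2 are independent with common mean
$$\mu_2^+=\mu_2+\frac{\phi(\mu_2)}{1+\Phi(\mu_2)}.$$
Fix $\mu$ in the set $\{\mu_2<\mu_1<\mu_2^+\}$, which has positive prior probability, and fix $c\in(\mu_1,\mu_2^+)$.

After $n$ observations of an arm with sum $s_n$, its ComGP-UCB index is $\big(s_n+\sqrt{\beta'(n+1)}\big)/(n+1)$. For a fixed confidence parameter, the exploration coefficient $\beta'$ is of order $\log T$ throughout the run.

For arm 2, the strong law of large numbers gives $\inf_n(s_n-c(n+1))>-\infty$ almost surely. So, with probability tending to one as $T\to\infty$, its index exceeds $c$ in every round. By the strong law again, with probability tending to one, the index of arm 1 is below $c$ once that arm has been observed $O(\log T)$ times. Hence $\{1\}$ is played only $O(\log T)$ times, and $Reg(T)/T\to\Phi(\mu_1)-\Phi(\mu_2)>0$ in probability. ∎

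### 5.2 Lower Bounds for All Algorithms

**Common construction.** Let $\theta\sim N(0,I_n)$. There are $n$ blocks of $n^2+1$ arms, and every arm in block $j$ has mean $\theta_j/n$. There are also $n$ switch arms with mean zero, one for each block. The super arms are the subsets of the switches.

Let $W_j$ be $1/n$ times the sum of the first $n^2$ outcomes in block $j$, so that $W_j\sim N(\theta_j,1)$. The signal and the reward both equal
$$Z=\mathbb I\Big\{\sum_{j\in S}W_j\ge n/4\Big\}.$$
Assumptions 2 and 3 hold, and (4) gives Assumption 4 with $B=1$.

Let $\Theta$ be the set of mean vectors with $\|\theta\|^2\le2n$. It has probability at least $1/2$, and $D^2\le16n$. Since $n^{-1}\sum_j\max\{\theta_j,0\}\to1/\sqrt{2\pi}>1/4$ in probability, the super arm $\{j:\theta_j>0\}$ shows that $r(S^*,\mu)\to1$ in probability.

In the second instance no block arm is ever triggered. Each value of $Z$ corresponds to a half-space, so Assumption 1 holds.

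**The mechanism of the first instance.** In each round one block arm is picked uniformly at random. Let $y$ be its outcome, and let $u$ be the average of the other $n^2$ outcomes in its block. The arm is triggered with probability $\exp(-1-[uy])$, where $[\cdot]$ denotes clipping to $[-1,1]$. Thus $p^*(\mu)\ge e^{-2}/m\ge1/(8m)$ for every $\mu\in\mathbb R^m$, and Assumption 5 holds with $\tilde B=8m$.

This mechanism conceals the signs of $\theta$. Suppose that the picked arm lies in block $j$, and put $a=\theta_j/n$. Then $y=a+\varepsilon_1$ and $u=a+\varepsilon_2/n$ with independent standard normal $\varepsilon_1,\varepsilon_2$. The revealed value has sub-probability density $f_a(y)=\phi(y-a)\,\mathbb E_ue^{-1-[uy]}$. Without clipping, this would be
$$\tilde f_a(y)=\phi(y-a)\,e^{-1-ay+y^2/(2n^2)}=\phi(y)\,e^{-1-a^2/2+y^2/(2n^2)},$$
which is even in $a$.

To bound the effect of clipping, let $\chi=\varepsilon_1^2+\varepsilon_2^2$, an exponential variable with mean $2$. For $\theta_j^2\le2n$ and $n\ge32$,
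$$|uy|\le\frac1n\Big(\frac{(nu)^2}{16}+4y^2\Big)\le\frac12+\frac{8\chi}n .$$
It follows that
$$\int|f_a-\tilde f_a|\,dy\le\mathbb E\big[e^{|uy|}\mathbb I\{|uy|>1\}\big]\le\mathbb E\big[e^{1/2+8\chi/n}\mathbb I\{\chi>n/16\}\big]\le6e^{-n/32}.$$
Write $|\theta|$ for the vector of absolute values. On $\Theta$, the laws of $(S',Y_{S'})$ under $\theta$ and under $|\theta|$ are therefore within $12e^{-n/32}$ in total variation. In the second instance they coincide.

**The regret.** Fix an algorithm. In a reference run, feed it triggered outcomes generated under $|\theta|$, together with the signal $Z=0$ in every round. Given $\theta$ and the super arm $S$, the real and reference feedback laws are within $r(S,\mu)+12e^{-n/32}$ in total variation.

Given $|\theta|$, the signs of $\theta$ are uniform and independent of the reference run. For a fixed $S$, the sum $\sum_{j\in S}W_j$ is then centered and sub-Gaussian with variance proxy $\|\theta\|^2+n\le3n$. So in every round of the reference run,
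$$\mathbb E[r(S(t),\mu)\mid\mu\in\Theta]\le e^{-n/96}.$$

Couple the two runs round by round. Conditional on $\mu\in\Theta$, they differ with probability at most $T(e^{-n/96}+12e^{-n/32})$. This tends to zero uniformly over $T\le e^{n/100}$. When the runs agree, the real run earns nothing. Hence $\mathbb E[Reg(T)\mid\mu\in\Theta]=(1-o(1))T$ in both instances. ∎

## 6 CONCLUSION

Combinatorial GP bandits remain learnable when the outcomes decide what is observed, provided the feedback is log-concave in the hidden outcomes. Thompson sampling then attains the usual information-gain rate for every bounded observed reward, up to an additive term that stays finite when $p^*=0$. For monotone Lipschitz rewards, correcting the center of the confidence intervals suffices. Without log-concavity, no algorithm has comparable guarantees.

The results are Bayesian, and they assume Gaussian noise of known variance and an exact oracle. We have not proved a matching lower bound for each individual kernel, and the additive term can be smaller for particular mechanisms. Prior-free guarantees and unknown noise covariance are natural next questions.
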